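# Learning To Be Perfect: An Integral Test for Noiseless Learning in the Ultimatum Game

Claude

*Autonomous unpublished manuscript*

This paper asks how much faster than proposers the responders in the Ultimatum Game must learn if the noiseless replicator dynamics are to reach the subgame-perfect equilibrium. Suppose that money is divisible, that responders use thresholds, that initial densities are bounded above and away from zero, and that the responders' relative speed is bounded away from zero. Let $K(t)$ be one plus the responders' accumulated learning time when that of the proposers is $t$. The subgame-perfect equilibrium is reached if and only if $\int_1^\infty t^{-2}\log K(t)\,dt=\infty$. Hence no constant or polynomially growing advantage suffices. The same test applies whenever differences in growth rates are comparable to differences in payoffs. For the replicator dynamics from uniform initial conditions, when the integral diverges and $\limsup t^{-1}\log K(t)<1$, we find the logarithm of the most profitable offer to first order. On fine grids, nearly all initial conditions lead the replicator dynamics close to a single offer, which is positive exactly when the integral converges. *Journal of Economic Literature* Classification Numbers: C72, C73, C78.

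## 1. A Race Between Two Populations

A proposer offers a share $s$ of a dollar. A responder accepts if $s$ is at least her threshold $r$, in which case their payoffs are $1-s$ and $s$. Otherwise the dollar is lost. When two populations learn this game, responders find out that refusing is costly while proposers find out that low offers are refused. The second lesson interferes with the first, because a responder can learn only from offers that are still being made.

Gale, Binmore, and Samuelson (1995) computed the outcome of this race for the replicator dynamics with forty possible offers. Starting from uniform distributions, and before adding the noise that is their main subject, they obtained the offer 9/40. In their Section 6 they observe that the relative speed of the two populations affects the basins of attraction, and suggest in a footnote that speeds might vary with the payoffs at stake. This raises a question. *How fast must responders learn in order to win the race?*

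With a fixed finite set of offers and a fixed interior starting point, a large enough constant speed will do. With divisible money the answer is quite different. Measure time on the proposers' clock, let $\kappa(t)$ be the responders' relative speed, assumed bounded away from zero, and put $K(t)=1+\int_0^t\kappa$. For initial densities bounded above and away from zero, we show that noiseless learning stops short of the subgame-perfect equilibrium if and only if

$$\int_1^\infty \frac{\log K(t)}{t^2}\,dt<\infty. \tag{1}$$

Thus $\log K(t)\sim t/\log t$ is fast enough for perfection, but $\log K(t)\sim t/(\log t)^2$ is not.

It is well known that selection may spare weakly dominated strategies (Samuelson and Zhang (1992), Weibull (1995)) and may miss the backward-induction outcome of a finite game (Cressman and Schlag (1998)). Roth and Erev (1995) point to the unequal pace at which the two roles learn in their Ultimatum Game simulations. Bergstrom and Lachmann (2003) show that the slower of two populations can obtain the larger share of a surplus. Kamp and Fish (2024) give conditions under which online learning converges to unequal equilibria of bargaining games.

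Another literature concerns persistent mutation. It includes Binmore and Samuelson (1999), Hart (2002), and, for the Ultimatum Game, Nowak *et al.* (2000) and Akdeniz and van Veelen (2023). The model closest to ours is that of Ruijgrok and Ruijgrok (2005), who add diffusion to the replicator equation on a continuum of offers. They report that solutions are first drawn to distributions whose mean offer can be well above zero. We know of no earlier necessary and sufficient condition on time-varying learning speeds.

Section 2 defines a class of learning processes that contains the replicator dynamics and shows that offers converge. Section 3 shows that (1) stops the descent of offers, with a bound that does not depend on the grid. Section 4 proves the converse for divisible money.

The next two sections specialize to the replicator dynamics. Section 5 starts from uniform distributions and obtains a formula for the rate of descent when (1) fails and $\limsup t^{-1}\log K(t)<1$. Section 6 returns to finite games. It shows that the offer computed by Gale *et al.* has a positive limit as the grid is refined, and that nearly all initial conditions lead close to the same number.

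## 2. Learning Paths

The set $S$ of offers and thresholds is either $[0,1]$ or a grid $S_N=\{1/N,\dots,1\}$ with $N\ge2$. At time $t$, offers have distribution $x_t$ and thresholds have distribution $y_t$. Write $F_t(s)=y_t([0,s])$ and $Q=F_0$. The payoffs to the offer $s$ and the threshold $r$ are

$$\pi_t(s)=(1-s)F_t(s),\qquad \sigma_t(r)=\int_{[r,1]}s\,x_t(ds).$$

Throughout, $\kappa$ is continuous and $\inf\kappa>0$. With bars denoting population averages, the replicator dynamics are[^1]

$$\dot x_t=(\pi_t-\bar\pi_t)x_t,\qquad \dot y_t=\kappa(t)(\sigma_t-\bar\sigma_t)y_t. \tag{2}$$

Most of our arguments need less structure. A *learning path* is a family of pairs of probability measures of the form

$$x_t=e^{G_t}x_0,\qquad y_t=e^{-V_t}y_0/Y_t,\qquad G_t=\int_0^t g_\tau\,d\tau,\qquad V_t=\int_0^t d_\tau\,d\tau .$$

Here $Y_t$ is a normalizing constant, the rates $g$ and $d$ are jointly measurable, and $d_t(\min S)=0$. We require that, for some $\Lambda\ge1$,

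$$\pi_t(s)-\pi_t(s')\le g_t(s)-g_t(s')\le\Lambda[\pi_t(s)-\pi_t(s')]\quad\text{if }\pi_t(s)\ge\pi_t(s'), \tag{3}$$

$$\kappa(t)[\sigma_t(r)-\sigma_t(r')]\le d_t(r')-d_t(r)\le\Lambda\kappa(t)[\sigma_t(r)-\sigma_t(r')]\quad\text{if }r\le r'. \tag{4}$$

This is a quantitative version of the "cardinal" dynamics of Samuelson (1988). The replicator dynamics are the case $\Lambda=1$.

We maintain two assumptions on the initial conditions.

**(A1)** There is $p>0$ such that $x_0([s,s+h])\ge ph^3$ whenever $s\in S$ and $0<h\le1-s$.

**(A2)** The distribution $y_0$ has full support in $S$ and no atom at $0$.

Assumption (A1) holds for a density bounded away from zero, and for the uniform distribution on any grid with $p=1$. The cube allows for the random initial conditions of Section 6.

Fix $w>0$ and $s_0\in S$ with $\pi_0(s_0)\ge w$. Then $0<s_0\le1-w$. Put $B=8e^\Lambda/(pw^3)$.

**LEMMA 1.** *Every learning path has the following properties, where $s,r\in S$.*

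(i) *If $t\le t'$ and $0<s<r$, then*

$$e^{-[V_{t'}(r)-V_t(r)]}\left(\frac{F_t(r)}{F_t(s)}-1\right)\le\frac{F_{t'}(r)}{F_{t'}(s)}-1\le\frac{F_t(r)}{F_t(s)}-1 .$$

*In particular, $F_t(s)/F_t(r)$, $F_t(s)$, and $\pi_t(s)$ are nondecreasing in $t$.*

(ii) *If $s<r$, then $\pi_t(s)-\pi_t(r)\le r-s$.*

(iii) *If $s\le1-w/2$, then $e^{G_t(s)}\le B(1+t)^3$.*

(iv) *If $s<1$, $\eta>0$, and $\pi_t\le\pi_t(s)-\eta$ on a Borel set $E$ for all large $t$, then $x_t(E)\to0$.*

*Proof.* The measure $y_{t'}$ is proportional to $e^{-(V_{t'}-V_t)}y_t$, and $V_{t'}-V_t$ is nonnegative and nondecreasing by (4). Comparing the weights on $(s,r]$ with those on $[0,s]$ gives (i). Part (ii) holds because $F_t$ is nondecreasing.

Now let $s<1$ and $h=(1-s)/(1+t)$. By (ii) and (3), $G_t\ge G_t(s)-\Lambda$ on $S\cap[s,s+h]$. Hence $1\ge ph^3e^{G_t(s)-\Lambda}$, which gives (iii). It also gives (iv), since on $E$ the function $G_t$ is at most $G_t(s)-\eta t$ plus a constant. ∎

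Let $F_\infty$, $V_\infty$, and $Y_\infty$ denote the monotone limits as $t\to\infty$. Define the *limiting offer* by

$$a=\inf\{s\in S:F_\infty(s)=1\}.$$

**PROPOSITION 1.** *On every learning path, $x_t$ converges weakly to the point mass at $a$, and*

$$\sup_{t,s}\pi_t(s)=1-a. \tag{5}$$

*If $S=[0,1]$ and $a>0$, then $F_\infty(\eta)\to0$ as $\eta\to0$.*

*Proof.* We begin with the last assertion. Take $0<b<a$ and write $y_t=e^{V_t(b)-V_t}y_0/D_t$. The exponential factor is at most one above $b$, so $D_t\le1/(1-F_\infty(b))$. On $[0,b]$ the factor is at least one and is nondecreasing in $t$. Thus $D_t\ge Q(b)$, and by monotone convergence the limit of the factor is $y_0$-integrable on $[0,b]$. The assertion follows because $y_0$ has no atom at zero.

Next suppose that $a+3\eta<1$. Choose $s\in S\cap[a,a+\eta]$ with $F_\infty(s)=1$. This offer eventually earns more than $1-a-2\eta$, so Lemma 1(iv) eliminates the offers above $a+3\eta$.

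For lower offers we adapt a standard argument about weakly dominated strategies (cf. Weibull (1995)). If $\eta,b\in S$ and $0<\eta\le b<a$, then (4) gives

$$0<1-F_\infty(b)\le\frac{1-F_t(b)}{F_t(\eta)}\le\frac1{Q(\eta)}\exp\left(-\eta\int_0^t\kappa(\tau)\,x_\tau([\eta,b])\,d\tau\right).$$

Hence $x_t([\eta,b])$ is integrable in $t$. It is uniformly continuous because $x_{t'}\le e^{\Lambda|t'-t|}x_t$, and so it tends to zero. On a grid, take $\eta=1/N$. On the interval, take $\eta$ with $F_\infty(\eta)\le w/2$, and eliminate $[0,\eta]$ by comparison with $s_0$. This proves convergence.

The supremum in (5) is at least $1-a$ by the definition of $a$. If it exceeded $1-a+2\eta$, Lemma 1(i) and (iv) would eliminate all offers above $a-\eta$, contrary to what we have just proved. ∎

The limit is therefore a Nash equilibrium. It is subgame-perfect exactly when $a=\min S$.

Equation (5) also shows why a fixed grid is special. Fix the initial conditions on $S_N$ and let $\kappa$ be a large constant. Since $x_t\ge e^{-\Lambda}x_0$ for $t\le1$, the fraction $F_1(1/N)$ is close to one. Then (5) gives $a<2/N$, and hence $a=1/N$.

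## 3. Why Learning Stalls

An offer that has always been inferior remains rare for some time, however responders behave in the meantime. The next lemma makes this precise. Put $c=w^2/(32\Lambda^2)$.

**LEMMA 2.** *Let $T>0$, let $\varepsilon,\gamma\in(0,1]$, and let $0<s<r<1$ be points of $S$ with*

$$\pi_T(s)\le[1-\varepsilon-\gamma(r-s)]\,\pi_T(r). \tag{6}$$

*Then $e^{G_t(s)}\le B(1+t)^3e^{-c\varepsilon T}$ for $T\le t\le(1+c\gamma)T$.*

*Proof.* By Lemma 1(i), inequality (6) also holds at all times before $T$. Put $\theta=w/(16\Lambda)$, so that $c=\theta w/(2\Lambda)\le\theta$.

Suppose first that $\pi_{(1-\theta)T}(r)\ge w/2$. Use (6) before time $T$ and Lemma 1(ii) afterwards. This gives

$$G_t(r)-G_t(s)\ge\tfrac12\theta wT[\varepsilon+\gamma(r-s)]-\Lambda c\gamma T(r-s)\ge c\varepsilon T.$$

Since $r\le1-w/2$, we can apply Lemma 1(iii) to $r$.

Otherwise, $s$ earns less than $w/2$ until time $(1-\theta)T$, whereas $s_0$ always earns at least $w$. Hence

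$$G_t(s_0)-G_t(s)\ge\tfrac12w(1-\theta)T-2\Lambda\theta T\ge wT/4\ge c\varepsilon T,$$

and we apply Lemma 1(iii) to $s_0$. ∎

We use this estimate over successively longer periods, giving up a little ground each time. Iteration on shrinking domains is a familiar device in analysis. Here, condition (1) keeps the total ground lost finite.

**LEMMA 3.** *Assume (1), and let $\gamma,v,\xi\in(0,1]$. There is a time $T$, depending only on $\Lambda,p,w,K,\gamma,v,\xi$, with the following property. Given a learning path and $b\in S\cap(0,1-w]$, put*

$$\psi(s)=e^{-v}\log F_T(s)-\frac{(1+\gamma)s}{1-b}.$$

*Then some $r\in S\cap(0,b]$ satisfies*

$$\psi(r)\ge\psi(b)-\xi,\qquad V_\infty(r)\le V_T(r)+v,\qquad r\le a .$$

*Proof.* Define

$$T_n=\left(1+\frac{cw\gamma}4\right)^nT,\qquad \alpha_n=\frac4{cwT_n}\log\left[\Lambda B\,K(T_{n+1})(1+T_{n+1})^4\right].$$

Since $K$ is increasing, $\sum_n\alpha_n$ is at most a constant, independent of $T$, times

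$$\int_T^\infty t^{-2}\log[\Lambda BK(t)(1+t)^4]\,dt.$$

By (1), we can choose $T$ so that $\sum_n\alpha_n\le\xi$ and $\sum_n(1+T_{n+1})^{-1}\le v$.

Let $r_n$ be the least point of $S$ at which $\psi\ge\psi(b)-\sum_{j<n}\alpha_j$. On the interval this point exists and is positive, because $\psi$ is right-continuous and tends to $-\infty$ at zero. The sequence $r_n$ is nonincreasing and lies in $(0,b]$. Its limit $r$ is positive and satisfies $\psi(r)\ge\psi(b)-\xi$.

We prove by induction that

$$V_{T_n}(r_n)-V_T(r_n)\le\sum_{j<n}(1+T_{j+1})^{-1}. \tag{7}$$

This is trivial for $n=0$. Assume it for $n$, and take $s\in S$ with $0<s<r_{n+1}$. Put $u=(r_n-s)/(1-b)$, so that $r_n-s\le u\le1/w$. By construction, $\psi(r_n)-\psi(s)\ge\alpha_n$. Lemma 1(i) and (7) therefore give

$$\frac{F_{T_n}(r_n)}{F_{T_n}(s)}\ge1+e^{-v}\log\frac{F_T(r_n)}{F_T(s)}\ge1+\alpha_n+(1+\gamma)u.$$

The last expression is at most $4/w$, and $(1-s)/(1-r_n)\le1+u$. Hence

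$$\frac{\pi_{T_n}(s)}{\pi_{T_n}(r_n)}\le\frac{1+u}{1+\alpha_n+(1+\gamma)u}\le1-\frac{w\alpha_n}4-\frac{w\gamma}4(r_n-s).$$

Lemma 2 now shows that, throughout $[T_n,T_{n+1}]$,

$$e^{G_t(s)}\le\frac1{\Lambda K(T_{n+1})(1+T_{n+1})}.$$

By (4), $V_t(r_{n+1})$ rises by at most $(1+T_{n+1})^{-1}$ during this period. Since $V_{T_n}-V_T$ is nondecreasing on $S$, we obtain (7) for $n+1$.

It follows that $V_\infty(r)\le V_T(r)+v$. Finally, Lemma 1(i) and full support give $F_\infty(s)<F_\infty(r)\le1$ for every $s<r$ in $S$. Thus $r\le a$. ∎

**PROPOSITION 2.** *Assume (1). There is a constant $c_*>0$, depending only on $\Lambda,p,w$, and $K$, such that every learning path satisfies*

$$Q(a)\ge c_*\qquad\text{and}\qquad Y_\infty\ge c_* .$$

*In particular, $a>0$ when $S=[0,1]$. On a grid, the subgame-perfect equilibrium can be reached only if at least the fraction $c_*$ of responders accept the lowest offer from the outset.*

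*Proof.* Apply Lemma 3 with $\gamma=v=\xi=1$ and $b=s_0$. The inequality for $\psi$ gives $F_T(r)\ge w\exp[-e(1+2/w)]$. Since $0\le V_T\le\Lambda K(T)$,

$$Q(a)\ge Q(r)\ge e^{-\Lambda K(T)}F_T(r),\qquad Y_\infty\ge e^{-\Lambda K(T)-1}Q(r).\qquad∎$$

The intuition is as follows. Suppose that thresholds fall by a proportion $\varepsilon$ while time doubles. The offers that could push them down further have by then accumulated a payoff deficit of order $\varepsilon t$, and are made with a frequency that is exponentially small in $\varepsilon t$. Responders notice only those offers whose frequency is at least about $1/K(t)$. Progress per doubling is therefore of order $t^{-1}\log K(t)$, and summing over doublings produces (1).[^2]

The proposition also covers speeds that depend on the state, since along any one path these are functions of time. For example, Gale *et al.* mention the variant of the replicator dynamics in which each population's equation is divided by its average payoff. On the proposers' clock, this is (2) with $\kappa=\bar\pi/\bar\sigma$, so that responders would accelerate without bound if offers fell to zero.

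They do not accelerate enough. Start from uniform distributions on $[0,1]$. The derivative of $\bar\pi_t$ is a variance plus the average of $\partial\pi_t/\partial t\ge0$, and hence $\kappa\ge\bar\pi_0>0$. Also $F_t(s)\ge s$, so $\bar\sigma_t\ge\int s^2x_t(ds)$. By Lemma 1(iii), at least half of all offers exceed $[2B(1+t)^3]^{-1}$. Thus $\kappa(t)=O(t^6)$, and the limiting offer is positive.

## 4. How Fast Is Fast Enough?

We now show that condition (1) cannot be weakened.

**PROPOSITION 3.** *Let $S=[0,1]$ and let $y_0$ have a bounded density. A learning path converges to the subgame-perfect equilibrium if and only if the integral in (1) diverges.*

*Proof.* In view of Proposition 2, we need only show that $a>0$ implies (1).

By Proposition 1, we can choose $\eta>0$ with $F_\infty(2\eta)\le w/2$. The function $G_t$ is continuous by (3). For $t>0$, let $m_t$ maximize it. Comparison with $s_0$ shows that $m_t>2\eta$. Also $G_t(m_t)\ge0$, since $x_t$ has mass one.

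Let $\bar q$ bound the density of $y_0$, and put $M=1+\bar q/Q(\eta)$. Because $F_t(\eta)\ge e^{-V_t(\eta)}Q(\eta)/Y_t$, almost every $r\ge\eta$ satisfies

$$F_t'(r)\le(M-1)F_t(\eta)\,e^{-[V_t(r)-V_t(\eta)]}.$$

This has two consequences. First, on $[\eta,1]$ the function $\pi_t$ has Lipschitz constant $M$, and so $G_t$ has Lipschitz constant $\Lambda Mt$. Second, almost everywhere on this interval,

$$V_t(r)-V_t(\eta)\ge\log 2M\quad\Longrightarrow\quad\pi_t'(r)\le-Q(\eta)/2. \tag{8}$$

Define

$$T_n=\left(2+\frac{2\Lambda M}{Q(\eta)}\right)^n,\qquad\Delta_n=K(T_{n+1})-K(T_n),\qquad\mu_n=\sup_{t\ge T_n}m_t .$$

Call $n$ *active* if $\Delta_n\ge T_{n+1}^8$. For active $n$, put

$$\ell_n=\min\left\{\frac\eta2,\ \frac{\log\Delta_n}{4\Lambda MT_{n+1}}\right\}.$$

If $T_n\le t\le T_{n+1}$, the interval $[m_t-2\ell_n,m_t-\ell_n]$ lies in $[\eta,\mu_n-\ell_n]$. By (A1) and the Lipschitz bound, its $x_t$-measure is at least $p\ell_n^3\Delta_n^{-1/2}$. Hence (4) gives

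$$V_t(r)-V_t(\eta)\ge\eta p\ell_n^3\Delta_n^{1/2}\qquad(r>\mu_n-\ell_n,\ t\ge T_{n+1}).$$

The right side is at least a positive constant times $T_{n+1}$. For large active $n$, (8) therefore applies. If $t\ge T_{n+2}$, every difference quotient of $G_t$ on $[\mu_n-\ell_n,1]$ is then at most

$$\Lambda MT_{n+1}-(t-T_{n+1})Q(\eta)/2<0.$$

It follows that $\mu_{n+2}\le\mu_n-\ell_n$.

The sequence $\mu_n$ is nonincreasing and nonnegative, so the sum of $\ell_n$ over active $n$ is finite. In particular, $\ell_n=\eta/2$ only finitely often. For inactive $n$ we have $\log(1+\Delta_n)=O(n)$. Thus

$$\sum_n\frac{\log(1+\Delta_n)}{T_n}<\infty .$$

Since $K(T_{n+1})\le K(1)\prod_{j\le n}(1+\Delta_j)$ and $T_n$ is geometric, $\sum_nT_n^{-1}\log K(T_{n+1})$ is also finite. This implies (1). ∎

## 5. The Rate of Descent

When perfection is learned, how long does it take? In this section we consider the replicator dynamics on $[0,1]$ with uniform initial conditions. We may take $w=1/4$.

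The density of $x_t$ is now proportional to $e^{U_t}$, where $U_t=\int_0^t\pi_\tau\,d\tau$. The density $e^{-V_t}/Y_t$ of $y_t$ is positive and nonincreasing. Hence $F_t$ is concave and $\pi_t$ is strictly concave. Let $b_t$ be the maximizer of $\pi_t$, which is the most profitable offer at time $t$.

Differentiating $Y_t=\int e^{-V_t}dy_0$ gives an identity that holds for (2) on any $S$:

$$\log\frac1{Y_t}=\int_0^t\kappa(\tau)L_\tau\,d\tau,\qquad L_t=\int s(1-F_t(s))\,x_t(ds). \tag{9}$$

Here $L_t$ is the average sum that responders refuse.

We need a piece of calculus. Put $H(u)=u/(1-u)$. For a positive nonincreasing function $z$ on $[0,\infty)$, define

$$R_z(t)=\int_0^t\left(1-\frac{z(t)}{z(\tau)}\right)d\tau .$$

If thresholds were uniform on $[0,z(\tau)]$ at each time $\tau$, this would be the accumulated rejection rate of the offer $z(t)$.

**LEMMA 4.** *The function $R=R_z$ is nondecreasing. For $0<T\le t$ it satisfies $R(t)<t$ and*

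$$\log\frac{z(T)}{z(t)}=\int_T^tH\left(\frac{R(\tau)}\tau\right)\frac{d\tau}\tau+\log\frac{1-R(T)/T}{1-R(t)/t}. \tag{10}$$

*Conversely, let $R$ be nondecreasing, vanish on $[0,T]$, and satisfy $\sup_tR(t)/t<1$. For each $z_0>0$, there is a positive nonincreasing $z$, equal to $z_0$ on $[0,T]$, with $R_z=R$.*

*Proof.* The first two claims are immediate from the definition. Put $J(t)=\int_0^td\tau/z(\tau)$. Then $zJ=t-R$, and $J'/J=1/(t-R)$ almost everywhere. Integration gives (10).

For the converse, let $J(t)=t/z_0$ on $[0,T]$, continue $J$ by this differential equation, and put $z=(t-R)/J$. Then $J'=1/z$, so $R_z=R$. For $0<t<t'$,

$$\frac{J(t')}{J(t)}\ge\exp\int_t^{t'}\frac{d\tau}{\tau-R(t)}\ge\frac{t'-R(t')}{t-R(t)},$$

which says that $z(t')\le z(t)$. ∎

**PROPOSITION 4.** *Consider (2) on $[0,1]$ with uniform initial conditions. Suppose that the integral in (1) diverges, and that $\log K(t)\le\lambda t$ for all $t\ge t_0$, for some $\lambda<1$ and $t_0\ge5$. Then, as $t\to\infty$,*

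$$\log\frac1{b_t}\ \sim\ \log\frac1{Y_t}\ \sim\ I(t):=\int_{t_0}^t\frac{\log K(\tau)}{\tau\,(\tau-\log K(\tau))}\,d\tau .$$

*Proof.* Note that $I(t)=\int_{t_0}^tH(\tau^{-1}\log K(\tau))\,d\tau/\tau$. This tends to infinity and is $O(\log t)$.

*Step 1: An upper bound on $\log(1/Y_t)$.* Fix $\lambda'\in(\lambda,1)$. Let $0<\varepsilon\le1/10$ satisfy $\lambda<(1-5\varepsilon)\lambda'$. Given an integer $T\ge t_0$, put $k=0$ on $[0,T]$ and

$$k(t)=\frac{\log[K(t+1)(2+t)^5]}{1-4\varepsilon}\quad(t>T),\qquad R(t)=\sum_{j\ge0}k(\varepsilon^jt).$$

Choose $T$ so large that $R(t)\le\lambda't$ for all $t$, and that

$$\max U_t\ge(1-\varepsilon^3)t\qquad(t\ge T). \tag{11}$$

The second requirement can be met by (5) and Lemma 1(i), since $a=0$ by Proposition 3. Next choose $z_0>0$ with $z_0\le\varepsilon^2/2$ and $z_0[K(T+1)+eB]\le\varepsilon$. Let $z$ be the function supplied by Lemma 4. We claim that

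$$V_t(z(t))\le\varepsilon\qquad\text{for all }t. \tag{12}$$

For $t\le T+1$, the left side is at most $z_0K(T+1)$. It therefore suffices to show that, if (12) holds up to an integer time $n\ge T+1$, then

$$V_{n+1}(z(n))-V_n(z(n))\le z_0eB(2+n)^{-2}. \tag{13}$$

Fix $s\le z(n)$. For $\tau\in[0,n]$, define

$$\zeta(\tau)=z(\max\{\tau,\varepsilon n\}),\qquad f(\tau)=F_\tau(\zeta(\tau)),\qquad\rho(\tau)=(1-\varepsilon)\left(1-\frac s{\zeta(\tau)}\right),$$

and put $D=\int_0^n\rho$. By (12), the density of $y_\tau$ on $[0,\zeta(\tau)]$ lies between $(1-\varepsilon)/Y_\tau$ and $1/Y_\tau$. Hence

$$F_\tau(s)\le f(\tau)(1-\rho(\tau)).$$

The function $\rho$ is nonnegative, nonincreasing, and constant on $[0,\varepsilon n]$, so $n\rho(0)\le D/\varepsilon$. Moreover,

$$\frac D{1-\varepsilon}\ge\int_0^n\left(1-\frac{z(n)}{\zeta(\tau)}\right)d\tau=R(n)-\frac{z(n)}{z(\varepsilon n)}R(\varepsilon n)\ge k(n).$$

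There are now two cases.

If $\int_0^n(1-f)\le\varepsilon^2n$, compare $s$ with $s'=\zeta(0)\le z_0$. We have $\int_0^nf\rho\ge(1-\varepsilon)D$, and $n(s'-s)=ns'\rho(0)/(1-\varepsilon)\le\varepsilon D$. Since $F_\tau(s')\ge f(\tau)$,

$$U_n(s')-U_n(s)\ge(1-s')\int_0^nf\rho-n(s'-s)\ge(1-3\varepsilon)D .$$

If $\int_0^n(1-f)>\varepsilon^2n$, use $1-\rho\ge\varepsilon$ to obtain

$$n-U_n(s)\ge D+\int_0^n(1-f)(1-\rho)\ge D+\varepsilon^3n .$$

Then (11) gives $\max U_n-U_n(s)\ge D$.

In both cases, $\max U_t-U_t(s)\ge(1-4\varepsilon)k(n)-1$ for $n\le t\le n+1$. The maximizer of $U_t$ is at most $3/4$, because $\max U_t\ge t/4$. Applying Lemma 1(iii) to it, we find that the density of $x_t$ at $s$ is at most $eB/[K(n+1)(2+n)^2]$. This proves (13), and hence (12).

By (12), $Y_t\ge e^{-\varepsilon}z(t)$. To estimate $z(t)$, change variables in the series for $R$ and use $\log K(t)=O(t)$:

$$\int_T^t\frac{R(\tau)}{\tau^2}\,d\tau\le\frac1{1-\varepsilon}\int_T^t\frac{k(\tau)}{\tau^2}\,d\tau\le\frac1{1-5\varepsilon}\int_T^t\frac{\log K(\tau)}{\tau^2}\,d\tau+O(1).$$

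We have $R\ge\log K$ after time $T$, and $H$ has Lipschitz constant $(1-\lambda')^{-2}$ on $[0,\lambda']$. Equation (10) therefore yields

$$\log(1/Y_t)\le\left[1+10\varepsilon(1-\lambda')^{-2}\right]I(t)+O(1).$$

As $\varepsilon$ is arbitrarily small, $\log(1/Y_t)\le(1+o(1))I(t)$. In particular, $\log(1/Y_t)=O(\log t)$.

*Step 2: A lower bound on $\log(1/Y_t)$.* Now write $R=R_Y$. For $\tau\le t$ we have $F_\tau\ge(Y_t/Y_\tau)F_t$, and so

$$U_t(s)\ge(1-s)(t-R(t))F_t(s).$$

For $t\ge4$, let $m$ maximize $U_t$, let $q$ solve $F_t(q)=1-2/t$, and put $s_*=\min\{m,q\}$. Then

$$U_t(s_*)\ge\max U_t-R(t)-2 .$$

This is trivial if $m\le q$. If $m>q$, it follows from the preceding bound and $U_t(m)\le(1-q)t$.

The density of $y_t$ is at most $1/Y_t$. Since $F_t(m)\ge U_t(m)/t\ge1/4$ and $F_t(q)\ge1/2$, we have $s_*\ge Y_t/4$. The interval $[s_*,s_*+Y_t/t]$ lies in $[0,1]$, and $F_t\le1-1/t$ on it. By Lemma 1(ii), also $U_t\ge U_t(s_*)-1$ there. The density of $x_t$ is at least $\exp(U_t-\max U_t)$. Hence

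$$L_t\ge\frac{Y_t^2}{4t^2}\,e^{-R(t)-3}.$$

By (9), the derivative of $Y_t^{-2}$ is therefore at least $\kappa(t)e^{-R(t)-3}/(2t^2)$. Since $R$ is nondecreasing,

$$Y_t^{-2}\ge\frac{K(t)-K(4)}{2t^2}\,e^{-R(t)-3}.$$

Together with Step 1, this gives $R(t)\ge\log K(t)-O(\log t)$. The function $H$ is increasing on $[0,1)$ and Lipschitz on $[0,\lambda]$, and $t^{-2}\log t$ is integrable. Thus (10) gives $\log(1/Y_t)\ge I(t)-O(1)$.

*Step 3: The most profitable offer.* Since $F_t(b_t)\ge1/4$, we have $b_t\ge Y_t/4$.

By Lemma 1(i), $\pi_\tau$ is increasing on $[0,b_t]$ for every $\tau\le t$. The density of $x_\tau$ is then increasing there too, so $V_t$ is convex on $[0,b_t]$. It follows that

$$Y_t\ge\int_0^{b_t}e^{-V_t(b_t)s/b_t}\,ds\ge\frac{b_t}{1+V_t(b_t)}.$$

The first-order condition at $b_t$ gives $e^{-V_t(b_t)}/Y_t\ge F_t(b_t)\ge1/4$. Hence $b_t\le Y_t[1+\log(4/Y_t)]$, and $\log b_t\sim\log Y_t$. ∎

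For example, if $\log K(t)\sim\theta t/\log t$ with $\theta>0$, then $b_t=(\log t)^{-\theta+o(1)}$. If $\log K(t)\sim\theta t$ with $0<\theta<1$, then

$$b_t=t^{-\theta/(1-\theta)+o(1)}.$$

An exponential advantage of this size buys only a polynomial rate of descent.

Such schedules arise when learning slows with practice. Suppose that proposers and responders adjust at the rates $n^{-\alpha}$ and $n^{-\beta}$ in calendar time $n\ge1$, where $0<\beta\le\alpha\le1$. If $\alpha<1$ or $\beta=1$, then $K$ grows polynomially and learning stalls. If $\beta<\alpha=1$, then $t=\log n$ and $\kappa(t)=e^{(1-\beta)t}$. Perfection is then learned, and the most profitable offer at date $n$ is $(\log n)^{-(1-\beta)/\beta+o(1)}$.

## 6. Relevance to Finite Games?

On each grid, the subgame-perfect equilibrium is strict and hence asymptotically stable. One might therefore suspect that the integral test is a peculiarity of the continuum. The next result shows that it also governs fine grids.

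Let $a(\kappa)$ denote the limiting offer of (2) on $[0,1]$ from uniform initial conditions. By Proposition 3, $a(\kappa)>0$ if and only if (1) holds.

**PROPOSITION 5.** *Fix the function $\kappa$, and let $a_N$ be the limiting offer of (2) on $S_N$.*

(i) *If both populations start from the uniform distribution, then $a_N\to a(\kappa)$.*

(ii) *If the initial state is drawn from normalized Lebesgue measure on the product of the two simplices, then $a_N\to a(\kappa)$ in probability.*

*Proof.* Write $a=a(\kappa)$. Consider any sequence of interior initial states that satisfy (A1) with $p=1/4$, and whose two distribution functions lie within $\delta_N$ of the identity in the supremum norm, where $\delta_N\to0$. We show that $a_N\to a$. This includes (i).

*Finite horizons.* For the path on $S_N$, define on all of $[0,1]$

$$U_t^N(s)=(1-s)\int_0^tF_\tau^N(s)\,d\tau,\qquad V_t^N(r)=\int_0^t\kappa(\tau)\int_{[0,r)}s\,x_\tau^N(ds)\,d\tau .$$

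Fix $T$, and for $t\le T$ put $e_N(t)=\|U_t^N-U_t\|_\infty+\|V_t^N-V_t\|_\infty$.

Both $F_t^N(s)$ and $\int_{[0,r)}s\,x_t^N(ds)$ are ratios of integrals over intervals with respect to the initial distributions. The denominators are bounded away from zero. Replacing $U^N,V^N$ by $U,V$ changes these ratios by $O(e_N(t))$. The functions $U_t,V_t$ are Lipschitz uniformly for $t\le T$. Integration by parts therefore shows that replacing the initial distributions by Lebesgue measure makes a further change of $O(\delta_N)$.

Hence $e_N(t)\le C\int_0^t(e_N(\tau)+\delta_N)\,d\tau$ for a constant $C$. By Gronwall's inequality, $e_N(T)\to0$ and $F_T^N\to F_T$ uniformly.

*The upper bound.* By (5), $1-a_N\ge(1-s)F_T^N(s)$ for all $s$ and $T$. Let $N\to\infty$ and take the supremum over $s$ and $T$. This gives $\limsup a_N\le a$.

*The lower bound.* We may assume $a>0$, so that (1) holds. By (5), $a\le3/4$. The function $F_\infty$ is concave, hence continuous at $a$, and so $F_\infty(a)=1$. Lemma 1(i) and (5) give

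$$\frac{F_t(s)}{F_t(a)}\le F_\infty(s)\le\frac{1-a}{1-s}\qquad(0<s<a).$$

The concave function $\log F_t$ therefore has slope at least $1/(1-a)$ at $a$, and hence throughout $(0,a]$.

Fix $b\in(0,a)$ and $\xi\in(0,1]$. Choose $\gamma,v\in(0,1]$ so small that

$$\beta:=\frac{e^{-v}}{1-a}-\frac{1+\gamma}{1-b}>0 .$$

For large $N$, apply Lemma 3 on $S_N$ with $w=1/5$ and with grid points $b^N\to b$. The time $T$ does not depend on $N$. We obtain points $r^N\le\min\{a_N,b^N\}$.

Let $r$ be any limit point of these. Since $F_T^N\to F_T$ uniformly, $r$ is positive and $\psi(r)\ge\psi(b)-\xi$, where $\psi$ now refers to the path on $[0,1]$. But $\psi(b)-\psi(r)\ge\beta(b-r)$. Hence $\liminf a_N\ge b-\xi/\beta$. Letting $\xi\to0$ and then $b\to a$ completes the proof that $a_N\to a$.

*Random initial states.* The coordinates of a uniformly drawn point of the simplex are distributed as the spacings of $N-1$ independent uniform points in $[0,1]$. By the Glivenko–Cantelli theorem, both initial distribution functions converge uniformly to the identity in probability.

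For $j<N$, a given block of $j$ consecutive offers has mass at most $z$ with probability

$$\Pr\{\mathrm{Bin}(N-1,z)\ge j\}\le(eNz/j)^j .$$

Take $z=(j/N)^3/4$ and sum over all blocks. The probability that (A1) fails with $p=1/4$ is at most $N^{-1}\sum_jj^2(e/4)^j$, which tends to zero. The convergence proved above holds for every sequence of initial states of the stated kind, and so (ii) follows. ∎

Under (1), the basin of the subgame-perfect equilibrium therefore occupies a vanishing fraction of the state space. With equal speeds, nearly all initial states on a fine grid lead close to one positive number $a(1)$. The value 9/40 in the noiseless cell of Table I of Gale *et al.* is their computation of one term of a sequence converging to that number. We have not evaluated the limit.

The same number governs a medium run of their noisy model. Over a fixed horizon, noise of size $\delta$ moves the state by $O(\delta)$ in total variation, uniformly in $N$, by Gronwall's inequality. Start from uniform distributions, let the noise and the mesh vanish in either order, and then let the horizon grow. The distribution of offers then concentrates at $a(1)$.

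Finally, identity (9) gives perfection a price. From uniform initial conditions on $S_N$, the fraction of responders who accept every offer is $1/(NY_t)$. The subgame-perfect equilibrium is thus reached exactly when

$$\int_0^\infty\kappa(t)L_t\,dt=\log N .$$

Responders must refuse a total of $\log N$, measured on their own clock, in order to learn never to refuse. Under (1), Proposition 2 shows that they are given the opportunity to refuse at most $\log(1/c_*)$, however fine the grid.

## 7. Conclusion

With divisible money, threshold strategies, regular initial distributions, and no noise, one integral decides whether the Ultimatum Game is learned to perfection. Within the class (3)–(4), the details of the learning rule may affect where the descent of offers stops, but they do not affect whether it stops short of zero.

We have said nothing about the long run under persistent noise, and Proposition 4 leaves out schedules with $\limsup t^{-1}\log K(t)\ge1$. It would also be interesting to know what replaces (1) in bargaining games with counteroffers, where each population controls what the other has the chance to learn.

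[^1]: On bounded time intervals, the right side of (2) is Lipschitz in total variation on pairs of probability measures, with a constant that does not depend on $S$. Existence and uniqueness follow as in Oechssler and Riedel (2001).

[^2]: Integrals of this form are classical in harmonic analysis; see Koosis (1988). We use none of that theory.
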